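# A LOWER BOUND FOR TWO-STEP SHRINKAGE/THRESHOLDING WITH ADAPTIVELY CHOSEN PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-step iterative shrinkage/thresholding algorithm (2IST, or TwIST) was designed to cut the iteration count of IST from order $1/\xi$ to order $1/\sqrt{\xi}$, where $\xi$ is the smallest eigenvalue of $\mathbf K^T\mathbf K$. We show that no rule for changing its parameters during the run can guarantee this gain, as long as $\alpha$ stays in $[1,2]$ and $\beta$ stays between two fixed positive constants. For each small $\xi$, we construct one high-dimensional $\ell^1$-regularized problem on which every such parameter sequence needs $\Omega(1/(\xi\log(1/\xi)))$ iterations to divide the error by 3. Plain IST matches this up to the logarithm. The bound covers the monotone version of 2IST, every restart rule, and parameters chosen with knowledge of the solution.

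## 1. INTRODUCTION

### 1.1. Problem Formulation

Consider the objective function

$$f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf K\mathbf x\|^2+\lambda\|\mathbf x\|_1,\tag{1}$$

where the eigenvalues of $\mathbf K^T\mathbf K$ lie in $[\xi,1[$ and $\xi>0$. Let $\hat{\mathbf x}$ be its minimizer, let $\Psi_\lambda$ be the soft threshold, and put $\Gamma_\lambda(\mathbf x)=\Psi_\lambda(\mathbf x+\mathbf K^T(\mathbf y-\mathbf K\mathbf x))$. We study the iteration

$$\mathbf x_{t+1}=(1-\alpha_t)\mathbf x_{t-1}+(\alpha_t-\beta_t)\mathbf x_t+\beta_t\Gamma_\lambda(\mathbf x_t),\qquad \mathbf x_{-1}=\mathbf x_0.\tag{2}$$

IST is the case $\alpha_t=\beta_t=1$. The 2IST algorithm of Bioucas-Dias and Figueiredo [2] takes one IST step and then uses

$$\alpha=1+\hat\rho^2,\qquad \beta=\frac{2\alpha}{1+\xi},\qquad \hat\rho=\frac{1-\sqrt\xi}{1+\sqrt\xi}.\tag{3}$$

With this choice, each iteration matrix has spectral radius $\hat\rho$, which suggests a speed-up of order $1/\sqrt\xi$ over IST. Convergence is proved in [2] only for $\alpha\le1$. The journal version [3] adds a monotone variant, which takes an IST step whenever the two-step update would increase $f$. We ask how much of the predicted speed-up can be guaranteed by this rule, or by any other rule for selecting $(\alpha_t,\beta_t)$.

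### 1.2. Previous Work and Our Contributions

Iteration (2) is a form of Polyak's heavy-ball method [15]. On smooth, strongly convex functions with condition number $1/\xi$, that method can cycle under the tuning (3) [9]. No constant tuning has a worst-case rate better than $1-O(\xi)$ [7], even in one dimension [5]. In higher dimensions, the best such rate is $1-(8+o(1))\xi$ [8]. Closest to our work, Ma and Zhang [10] show that no schedule fixed in advance attains Nesterov's rate on smooth convex functions.

These results choose the function after the parameters. They therefore do not apply to rules that react to the iterates, such as the monotone test of [3] or adaptive restarting [13]. Examples against particular adaptive rules, of conjugate-gradient type, go back to [11].

We choose the problem first and show that it defeats all parameter sequences in the stated range. The bound is within a logarithmic factor of the cost of IST, and it holds for the $\ell^1$ regularizer. Since we keep $\beta_t$ between two constants, our result does not contain that of [10].

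Two ideas in the proof are borrowed. The view of a forward-backward step as a gradient step on a smooth function appears in [14]. The use of area preservation and convexity to obtain an average energy gain is familiar from hybrid Monte Carlo [4] and Fermi acceleration [6]. The main work here is to turn this gain into exponential growth, uniformly over all parameter sequences, inside one convex problem.

Section 2 states the results. Section 3 describes the functions we use, and Section 4 builds their main component. Section 5 completes the proofs.

## 2. THE LOWER BOUND

Fix $0<\beta_-\le\beta_+$. A parameter sequence is *admissible* if

$$1\le\alpha_t\le2,\qquad \beta_-\le\beta_t\le\beta_+\qquad\text{for all }t.$$

Unless stated otherwise, constants depend only on $\beta_-$ and $\beta_+$.

**Theorem 1** *There are constants $c,\xi_0>0$ with the following property. For each $\xi\in\,]0,\xi_0]$, there is a problem (1), with the eigenvalues of $\mathbf K^T\mathbf K$ in $[\xi,1[$, such that for every admissible sequence, if (2) is started at $\mathbf x_0=\Psi_\lambda(\mathbf K^T\mathbf y)$, then every convex combination $\mathbf x$ of the iterates $\mathbf x_t$ with*

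$$t\le\frac{c}{\xi\log(1/\xi)}\tag{4}$$

*satisfies*

*(i) $\|\mathbf x-\hat{\mathbf x}\|>\frac13\|\mathbf x_0-\hat{\mathbf x}\|$;*

*(ii) $f(\mathbf x)-f(\hat{\mathbf x})>\frac1{27}\,(f(\mathbf x_0)-f(\hat{\mathbf x}))$.*

With $\beta_-=1$ and $\beta_+=4$, this covers every interleaving of IST steps, relaxed IST steps with $\beta=2/(1+\xi)$, steps (3), and restarts.

The map $\Gamma_\lambda$ contracts by the factor $1-\xi$, so IST divides the error by 3 within $\lceil\xi^{-1}\log3\rceil$ iterations. Hence (4) is optimal up to the logarithm whenever $\beta_-\le1\le\beta_+$. Accelerated proximal gradient methods [12] achieve the same reduction in $O(\xi^{-1/2}\log(1/\xi))$ iterations, so the obstruction comes from the form of the update.

We derive Theorem 1 from the construction behind the next result. Write $\mu_t=\alpha_t-1\in[0,1]$.

**Theorem 2** *For each $\xi\in\,]0,\xi_0]$, there are a $\xi$-strongly convex function $F$, with 1-Lipschitz gradient and minimizer $\mathbf 0$, and a unit vector $\mathbf w_0=\mathbf w_{-1}$, such that for every admissible sequence the iterates*

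$$\mathbf w_{t+1}=\mathbf w_t+\mu_t(\mathbf w_t-\mathbf w_{t-1})-\beta_t\nabla F(\mathbf w_t)\tag{5}$$

*satisfy $\langle\mathbf w_t,\mathbf w_0\rangle\ge1/2$ for all $t$ in the range (4).*

The upper bound on $\beta_t$ cannot be dropped from Theorem 2. With unbounded steps, gradient descent already needs only $O(\xi^{-0.79})$ iterations [1].

From here on, $\xi$ is assumed sufficiently small.

## 3. CONTACT NETWORKS

A *network* is a finite set of nodes together with a symmetric matrix $\mathbf A$ of nonnegative edge weights, with zero diagonal and row sums at most 1. Node $j$ has a *gap* $g_j>0$, a *stiffness* $\nu_j\in[1/8,1/4]$ and a *cap* $\ell_j\in\,]0,\infty]$. By default, $\nu_j=1/4$ and $\ell_j=\infty$. Some nodes are marked as *roots* and others as *exits*.

The state consists of two scalars $q,s$ and one scalar $z_j$ per node. The *input* and the *force* of node $j$ are

$$I_j=\sum_iA_{ji}z_i-g_j+s\,1_{\{j\text{ root}\}}-q\,1_{\{j\text{ exit}\}},\qquad \varphi_j=\nu_j\min\{(I_j-z_j)^+,\ell_j\}.$$

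For any sequence $z$, put $(\mathcal Dz)_t=[z_{t+1}-z_t-\mu_t(z_t-z_{t-1})]/\beta_t$. For a network with $N$ roots and $N$ exits, set $\eta=\xi/N$ and consider

$$\mathcal Dq=-\xi(2q-s)+\eta\sum_{j\text{ exit}}\varphi_j,\qquad \mathcal Ds=\xi(q-2s)-\eta\sum_{j\text{ root}}\varphi_j,\tag{6}$$

$$\mathcal Dz_j=-\xi z_j+\varphi_j.\tag{7}$$

At times $-1$ and $0$, we take $q=1$, $s=0$ and $\mathbf z=\mathbf 0$. A node is *at rest* as long as $z_j$ has remained zero.

This system is an instance of (5). To see this, let $\mathbf E=(\mathbf I-\mathbf A)^{1/2}$, with columns $\mathbf E_j$, and define

$$\mathbf H=\xi\begin{bmatrix}2&-1\\-1&2\end{bmatrix}\oplus\xi\mathbf I,\qquad \mathbf a_j=\sqrt{\nu_j}\,\big(-\sqrt\eta\,1_{\{j\text{ exit}\}},\ \sqrt\eta\,1_{\{j\text{ root}\}},\ \mathbf E_j\big).$$

With $\bar g_j=\sqrt{\eta\nu_j}\,g_j$ and $\bar\ell_j=\sqrt{\eta\nu_j}\,\ell_j$, let $F$ be a function with gradient

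$$\nabla F(\mathbf w)=\mathbf H\mathbf w+\sum_j\mathbf a_j\min\{(\langle\mathbf a_j,\mathbf w\rangle-\bar g_j)^+,\bar\ell_j\}.\tag{8}$$

At $\mathbf w=(q,s,-\sqrt\eta\,\mathbf E\mathbf z)$, we have $\langle\mathbf a_j,\mathbf w\rangle-\bar g_j=\sqrt{\eta\nu_j}(I_j-z_j)$. Substitution shows that (6) and (7) give (5), with $\mathbf w_0=(1,0,\mathbf 0)$.

The Gram matrix of the $\mathbf a_j$ has norm at most $(2+\xi)/4$. Thus

$$\xi\mathbf I\preceq\mathbf H\preceq3\xi\mathbf I,\qquad \mathbf H+\sum_j\mathbf a_j\mathbf a_j^T\prec\mathbf I.\tag{9}$$

So $F$ is $\xi$-strongly convex, has a 1-Lipschitz gradient, and is minimized at $\mathbf 0$. In particular, for every network and every admissible sequence,

$$\|\mathbf w_t\|\le\varrho:=(3+\beta_+)^{1/\xi}\qquad(t\le1/\xi).\tag{10}$$

In our construction, $q$ can decrease only if $s$ advances. If $s$ advances quickly and momentum is kept for $O(\log(1/\xi))$ steps, some components of the network push $q$ far above its previous values.

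## 4. AMPLIFIERS

An *amplifier* is a network with one root and one exit. In this section, $q_t$ and $s_t$ are given sequences and only (7) is used.

**Proposition 1** *There is an integer $k=O(\log(1/\xi))$ such that, for all $v,\theta>0$, there is a finite list of amplifiers with the following properties.*

*(i) The length of the list does not depend on $v$ or $\theta$. Each root has gap $\theta$, cap $v$ and stiffness $1/4$. All other caps are infinite.*

*(ii) Suppose that all nodes are at rest up to time $t_0$ and that $s_{t_0}>\theta$. Suppose also that the parameters are admissible, that $\mu_{t_0}\cdots\mu_{t_0+k-1}\ge1/2$, and that*

$$s_{t+1}-s_t\ge4v,\qquad 0\le q_t\le2v/\xi\qquad(t_0\le t<t_0+k).$$

*Then the average over the list of $\sum_{t_0\le t<t_0+k}\varphi_{\mathrm{exit},t}$ is at least $\xi^{-5}v$.*

Lists may contain repetitions. The proof occupies the rest of the section.

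### 4.1. A Change of Variables

Take $t_0=0$. Let $\chi$ solve $\mathcal D\chi=-\xi\chi$ with $\chi_{-1}=\chi_0=1$. Then $1-\beta_+\xi k^2\le\chi_t\le1$ for $t\le k$. Put $\pi_t=\mu_0\cdots\mu_t$, and define

$$\tau_0=0,\qquad \tau_{t+1}-\tau_t=\frac{\pi_t}{\chi_t\chi_{t+1}},\qquad b_t=\frac{\beta_t\chi_t^2}{\pi_t},\qquad\gamma_t=\frac1{\chi_t}.$$

Since $\xi k^2\to0$, for any fixed $\varepsilon\in\,]0,1]$ and small $\xi$ we have

$$\tfrac12\le\tau_{t+1}-\tau_t\le2,\qquad \tfrac12\beta_-\le b_t\le2\beta_+,\qquad1\le\gamma_t\le1+\varepsilon.\tag{11}$$

Let $Z_j(\tau)$ be zero for $\tau\le0$ and interpolate linearly the values $Z_j(\tau_t)=z_{j,t}/\chi_t$. Its slope after $\tau_t$ is $W_t/\pi_t$, where $W_t=\chi_tz_{j,t+1}-\chi_{t+1}z_{j,t}$. Equation (7) gives $W_t=\mu_tW_{t-1}+\beta_t\chi_t\varphi_{j,t}$. Hence, at time $\tau_t$, the slope receives the *kick*

$$\frac{\beta_t\chi_t}{\pi_t}\varphi_{j,t}=b_t\nu_j\min\{(J_j-Z_j)^+,\gamma_t\ell_j\},\tag{12}$$

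where the input is now

$$J_j=\sum_iA_{ji}Z_i+\gamma_t\big(-g_j+s_t1_{\{j\text{ root}\}}-q_t1_{\{j\text{ exit}\}}\big).$$

Thus every $Z_j$ is nonnegative, nondecreasing and convex. We write $\dot Z_j$ for its right derivative.

The next four lemmas concern the kick rule (12) for an arbitrary schedule satisfying (11), extended indefinitely. We move the time origin freely. We also use the following consequence of (11): a bounded time interval contains a bounded number of kicks, so on such an interval the trajectories depend in a Lipschitz way on bounded inputs, gaps and stiffnesses, uniformly over schedules.

Put $T_0=8+512/\beta_-$.

**Lemma 1** *Suppose that a node is at rest up to time 0, has cap at least $u$, and receives an input of at least $u(2\tau-X)$ at each kick time $\tau\ge0$, where $X\ge0$. Then its slope reaches $u$ by time $X+T_0$.*

*Proof.* Until that happens, $J-Z\ge u(\tau-X)$. So each kick after time $X+1$ adds at least $u\beta_-/16$ to the slope. Kicks are at most 2 apart. ∎

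### 4.2. One Collision

**Lemma 2** *There are constants $r_0\in\,]0,1[$ and $c_0,L_0>0$ with the following property. Let an uncapped node of stiffness $\nu$, at rest up to time $\sigma$, receive the input $\tau-\sigma$. Put $P(\tau)=\tau-\sigma-Z(\tau)$.*

*(i) There are $\sigma'\in\,]\sigma,\sigma+T_0]$ and $r\in[r_0,1/r_0]$ such that $P(\tau)=-r(\tau-\sigma')$ for $\tau\ge\sigma'$. Thus the final slope of $Z$ is $1+r$.*

*(ii) If $\sigma$ is uniform on an interval of length at least $L_0$, and $\nu$ is independent and uniform on $[1/8,1/4]$, then*

$$\mathbb E\log\frac{1+r}{2}\ge c_0.$$

*Proof.* (i) The function $P$ is concave. Suppose that it is positive on $]\sigma,\sigma+T_0]$, with maximum $M$ there. On the middle half of this interval, $P\ge M/4$ and the slopes lie in $[-4M/T_0,4M/T_0]$. A kick in the middle half lowers the slope by at least $M\beta_-/64>8M/T_0$, which is impossible.

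So $P$ returns to zero at some $\sigma'\le\sigma+T_0$. After that it is negative and linear. The vector $(P,\dot P)$ passes from $(0,1)$ to $(0,-r)$ through a bounded number of bounded shears. Their inverses are also bounded, which gives both bounds on $r$.

(ii) For fixed $\nu$, both $P(\tau)$ and $r$ are continuous and piecewise affine in $\sigma$. So $\sigma'$ is continuous and piecewise smooth. Away from breakpoints, $Q=\partial P/\partial\sigma$ obeys the same linear kick rule as $P$, and therefore $\dot PQ-P\dot Q$ is constant in time. It equals $-1$ before the collision and $-r^2\,d\sigma'/d\sigma$ afterwards. Hence $d\sigma'/d\sigma=r^{-2}$, and for any interval $U$,

$$\int_Ur^{-2}\,d\sigma\le|U|+T_0.\tag{13}$$

Let $\psi(r)=\log\frac{1+r}2-\frac14(1-r^{-2})$. Since

$$\log\frac{1+r}2\ge\frac12\log r\ge\frac14(1-r^{-2}),$$

we have $\psi\ge0$, with equality only at $r=1$.

For fixed $\sigma$, the quantity $r=\sum_tb_t\nu P(\tau_t)^+-1$ agrees at each $\nu$ with one of finitely many polynomials in $\nu$, indexed by the number of nonzero kicks. Each polynomial equals $-1$ at $\nu=0$. Thus $r=1$ for only finitely many $\nu$.

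It follows that the integral of $\psi(r)$ over $(\sigma,\nu)\in[\tau_t,\tau_{t+1}]\times[1/8,1/4]$ is positive. This integral is a continuous function of a bounded number of spacings and strengths, which range over a compact set by (11). So it is bounded below by a positive constant.

Consequently, $\mathbb E\psi(r)\ge2c_0$ for some $c_0>0$ and all sufficiently long intervals $U$. By (13), $\mathbb E\log\frac{1+r}2\ge2c_0-T_0/(4|U|)$, which proves (ii). ∎

### 4.3. Chains

A *chain* attached to a node $0$ is a path of new nodes $1,\dots,d$, with $A_{j-1,j}=1/2$.

**Lemma 3** *There is a constant $\omega\in\,]0,1]$ with the following property. Given $0<u_-<u_+$ and $G>0$, there are $T_1,\varepsilon_1>0$ and a finite list of chains such that, for $\varepsilon\le\varepsilon_1$, the following holds.*

*Let $Z_0$ be prescribed, with values in $[0,u_+]$ up to time 0, and linear afterwards with slope in $[u_-,u_+]$. Then every chain is at rest up to time 0. Moreover, for at least a fraction $\omega$ of the chains there is $\tau^*\le T_1$ with*

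$$\dot Z_d(\tau^*)\ge G,\qquad Z_1(\tau)\le u_-(1+\tau)\quad(0\le\tau\le\tau^*).\tag{14}$$

*Proof.* Choose $d\ge1$ with $u_-e^{c_0d/2}\ge2G$. For a large $\Lambda$, put $\Lambda_j=\Lambda^{d+1-j}$. Draw $g_j$ uniformly from $[\Lambda_j,2\Lambda_j]$ and $\nu_j$ uniformly from $[1/8,1/4]$, all independently. Implied constants in this proof may depend on $u_\pm$ and $d$, but not on $\Lambda$.

First take $\gamma_t=1$, and omit the feedback term $Z_{j+1}/2$ from the input of node $j$. Let $u_0$ be the slope of $Z_0$ and let $\sigma_0=0$. We claim that $Z_j$ is zero until some time $\sigma_j$ and is linear after $\sigma_j+T_0$, with slope

$$u_j=u_{j-1}(1+r_j)/2.$$

This follows by induction from Lemma 2(i). Indeed, the slopes are bounded above and below independently of $\Lambda$. So, for large $\Lambda$, the function $Z_{j-1}$ is already linear when $Z_{j-1}/2$ reaches $g_j$.

This also shows that $\sigma_j-\sigma_{j-1}=\Theta(\Lambda_j)$. Conditionally on the earlier draws, $\sigma_j$ is uniform on an interval of length $2\Lambda_j/u_{j-1}\ge L_0$. By Lemma 2(ii),

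$$\mathbb E\log(u_d/u_0)\ge c_0d.$$

We always have $\log(u_d/u_0)\le d\log(1/r_0)$. Therefore $\log(u_d/u_0)\ge c_0d/2$, and hence $u_d\ge2G$, with probability at least $\omega=c_0/(2\log(1/r_0))$. Put $\tau^*=\sigma_d+T_0+1$, and let $T_1$ be a uniform upper bound on it.

Next we restore the feedback. The function $Z_j$ vanishes before $\sigma_j$ and is $O(\Lambda_{j+1})$ up to $\tau^*$. For $j\ge2$, Lemma 2(i) shows that $J_{j-1}-Z_{j-1}\le-\Omega(\Lambda_j)$ after $\sigma_j$. For large $\Lambda$, the feedback therefore causes no additional kick up to $\tau^*$, and the trajectories are unchanged. Likewise, $\sigma_1=\Theta(\Lambda_1)$ and $Z_1=O(\Lambda_2)$ give $Z_1(\tau)\le u_-\tau$ on $[0,\tau^*]$.

Finally, fix $\Lambda$, round all gaps and stiffnesses to the centers of a fine uniform grid, and allow $\gamma_t\in[1,1+\varepsilon_1]$. By Lipschitz dependence, the trajectories on $[0,T_1]$ can be made to change by less than $\min\{u_-,G/2\}$, uniformly in the schedule and in $Z_0$. On the event above, we then have $Z_d(\tau^*)-Z_d(\tau^*-1)\ge G$. Convexity gives (14). The grid points form the list. ∎

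### 4.4. Stages

A single long chain takes too much time to give the growth we need. Short chains cannot simply be joined end to end, because earlier nodes keep moving and may disturb later ones. The next lemma avoids this by using only the convexity of the earlier trajectories.

For a constant $L$ chosen below, say that a node is *launched at speed $V$ by time $\tau$* if, at some time $\tau'\le\tau$,

$$\dot Z(\tau')\ge V,\qquad Z(\tau')\le LV.$$

A *stage* is a set of new uncapped nodes, attached to one existing node by edges of total weight $1/2$. One new node is its *head*. The total edge weight is at most 1 at each new node and at most $1/2$ at the head.

**Lemma 4** *There are constants $G\ge2$, $L\ge T_0$ and $\varepsilon>0$, and for each $V>0$ a finite list of stages, of length independent of $V$, with the following property. Suppose that a node $h$ of a network is launched at speed $V$ by time $\tau$. Then, for at least a fraction $2/G$ of the stages, attaching the stage to $h$ launches its head at speed $GV$ by time $\tau+2L$.*

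*Proof.* By scaling, take $V=1$. Let $\delta>0$ be a small constant, specified in Case 2. Choose $n$ so large that

$$\zeta=\frac1{2(n+1)},\qquad\bar u=(1+\delta)^n,\qquad G=\frac{\zeta\bar u}2$$

satisfy $\omega G/(n+1)\ge2$. Apply Lemma 3 with this $G$ and with

$$u_-=r_0\zeta/2,\qquad u_+=2G(T_0+1)(2+1/r_0).$$

Put $D=\bar u(T_1+T_0+2)$ and $L=(n+1)D+T_0+1$.

Every stage contains $n+1$ nodes called *probes*. Probe $i$ is joined to $h$ with weight $\zeta$ and has gap $g_i=\zeta(L+iD)$. Take $\varepsilon\le\min\{\varepsilon_1,1\}$ with $\varepsilon g_{n+1}\le\delta\zeta$.

The list has one entry for each pair of an index $i\le n+1$ and a chain from Lemma 3. If $i\le n$, attach the chain to probe $i$ and make its last node the head. If $i=n+1$, attach no chain and make probe $n+1$ the head.

Consider first the system with all the probes and no chain. The probes are at rest until $Z_h$ exceeds $L$, so the launch of $h$ is unaffected. Let $\theta_i$ be the time at which $Z_h=L+iD$, and let $v_i=\dot Z_h(\theta_i)$. Then

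$$\theta_0\le\tau+L,\qquad\theta_{n+1}-\theta_0\le(n+1)D,\qquad1\le v_1\le\dots\le v_{n+1}.$$

*Case 1: $v_{n+1}\ge\bar u$.* Move the time origin to $\theta_{n+1}$. Lemma 1 applies to probe $n+1$ with $u=G$ and $X=1$. Its slope reaches $G$ within time $T_0+1$. So all entries with $i=n+1$ reach speed $G$.

*Case 2: $v_{n+1}<\bar u$.* Then $v_{i+1}<(1+\delta)v_i$ for some $i\le n$, and $\theta_{i+1}-\theta_i\ge T_1+T_0+2$.

Write $Y$ for the trajectory of probe $i$, and put $u=\zeta v_i\in[\zeta,2G]$. The function $J=\zeta Z_h-g_i$ vanishes at $\theta_i$ and has slope in $[u,(1+\delta)u]$ until $\theta_{i+1}$. The input of the probe lies between $J-\delta u$ and $J$.

On $[\theta_i,\theta_i+T_0+2]$, compare this with the collision of Lemma 2, scaled by $u$. By Lipschitz dependence, $Y$ and $J-Y$ differ from their counterparts by at most $C\delta u$, where $C$ depends only on $\beta_\pm$. Fix $\delta\le r_0/4$ with $C\delta\le r_0/8$.

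On the last unit of this interval, $J-Y\le-r_0u/2$, so the probe receives no kick there. Its slope is then within $r_0u/4$ of $(1+r)u$. Hence $J-Y$ keeps decreasing at rate at least $r_0u/2$ until $\theta_{i+1}$.

Move the time origin to $\theta_i+T_0+1$. We have shown that $Y$ satisfies the hypothesis of Lemma 3 up to time $T_1$, and that

$$(J-Y)(\tau')\le-u_-(1+\tau')\qquad(0\le\tau'\le T_1).\tag{15}$$

Attach to probe $i$ any chain satisfying (14). By (14) and (15), its feedback causes no kick at the probe up to $\tau^*$. Thus all previously present nodes keep their trajectories up to $\tau^*$, and the head reaches speed $G$.

In both cases, for at least a fraction $\omega/(n+1)\ge2/G$ of the entries, the head is at rest until $\theta_0$ and reaches speed $G$ by $\theta_0+L\le\tau+2L$. When it first reaches that speed, its position is at most $LG$. ∎

### 4.5. Proof of Proposition 1

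Start with the root alone. Its input is at least $s_t-\theta\ge4vt\ge2v\tau_t$. By Lemma 1, it is launched at speed $v$ by time $T_0$.

Let $m=\lceil\log_2(8\beta_+\xi^{-5})\rceil$. Attach $m$ stages in succession, each to the preceding head, using the speeds $v,Gv,\dots,G^{m-1}v$. Put $V=G^mv\ge2v/\xi$. Join an exit with gap $LV/2$ to the last head $h$, with weight $1/2$. The list consists of all choices of the $m$ stages. All row sums are at most 1, and (i) holds.

By Lemma 4, for at least a fraction $(2/G)^m$ of the list, $h$ is launched at speed $V$ by time $T_0+2Lm$. The exit does not affect this, since $q_t\ge0$ keeps it at rest until the launch.

At time $\tau$ after the launch, the input of the exit is at least

$$\frac{V\tau}2-2\Big(V+\frac{LV}2\Big)=\frac V4(2\tau-8-4L).$$

By Lemma 1, its slope reaches $V/4$ within a further time $8+4L+T_0$. Since $\tau_t\ge t/2$, we can choose $k=O(\log(1/\xi))$ so that all the times involved precede $\tau_{k-1}$.

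By (12), each kick at the exit is at most $2\beta_+\varphi_{\mathrm{exit},t}$. The average of the summed exit forces is therefore at least

$$\Big(\frac2G\Big)^m\frac{V}{8\beta_+}=\frac{2^mv}{8\beta_+}\ge\xi^{-5}v.\qquad∎$$

## 5. THE HARD PROBLEM

### 5.1. Proof of Theorem 2

Consider all pairs $v=2^i\xi$ and $\theta=jv$, where $i,j$ are integers with $1\le2^i\le\varrho$ and $1\le j\le1/\xi$. There are $O(\xi^{-2})$ such pairs. The network is the disjoint union of all amplifiers in their lists. It does not depend on the parameter sequence.

Fix an admissible sequence and put $R_t=\max_{t'\le t}q_{t'}\ge1$. We prove by induction that

$$0\le s_{t-1}\le s_t\le R_t/16,\qquad q_t\ge R_t/2\tag{16}$$

for all $t\le T_*:=[16\xi(2k\beta_++16)]^{-1}$. Since $q_t=\langle\mathbf w_t,\mathbf w_0\rangle$, this proves the theorem.

The case $t=0$ is clear. Assume (16) for $t<T$, where $T\le T_*$, and write $R=R_T$.

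**The decrease of $q$ is controlled by $s$.** Let $t<T$. An amplifier with $\theta\ge s_t$ is still at rest and exerts no force, since $s$ has been nondecreasing and $q$ has been positive. Every other root has force at most $v\le\theta<s_t$. Using $\eta N=\xi$ in (6), we obtain

$$\tfrac5{16}\xi R_t\le\xi(q_t-3s_t)\le(\mathcal Ds)_t\le\xi R_t,\qquad(\mathcal Dq)_t\ge-2\xi R_t.\tag{17}$$

Thus $\mathcal Ds\ge0$ and $\mathcal D(q+8s)\ge0$. Since $\mu_t\ge0$, both $s$ and $q+8s$ are nondecreasing up to time $T$. In particular,

$$q_T\ge R-8s_T.$$

It remains to show that $s_T\le R/16$.

**Fast motion of $s$ must be followed by a loss of momentum.** Put $\Delta_t=s_t-s_{t-1}$. We claim that

$$t+k\le T\ \text{ and }\ \Delta_t\ge8\xi R\quad\Longrightarrow\quad\mu_t\cdots\mu_{t+k-1}<1/2.\tag{18}$$

Suppose that this fails. By (10), the network includes a scale $i$ with $2^i\le R<2^{i+1}$. Let $v=2^i\xi$. Since $\Delta_t\ge8v$ and $s_t<2^i$, one of the thresholds $\theta=jv$ lies strictly between $s_{t-1}$ and $s_t$.

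The amplifiers for $(v,\theta)$ are at rest up to time $t$. By (17), the next $k$ increments of $s$ are at least $\Delta_t/2\ge4v$. Also $0\le q\le R<2v/\xi$ at times $t,\dots,t+k-1$. So Proposition 1 applies.

These amplifiers make up a fraction $\Omega(\xi^2)$ of the total. Therefore the term $\eta\sum_{\text{exit}}\varphi_j$ in (6), summed over these $k$ times, is at least

$$\xi\cdot\Omega(\xi^2)\cdot\xi^{-5}v=\Omega(R/\xi).$$

On the other hand, at each of these times that term equals $\mathcal Dq+\xi(2q-s)\le2R/\beta_-+2\xi R$. Its sum is thus $O(R\log(1/\xi))$. This is a contradiction for small $\xi$, and (18) follows.

**Conclusion.** By (17), $\Delta_t\le k\beta_+\xi R$ for $t\le\min\{k,T\}$. By (17) and (18), for $t+k\le T$,

$$\Delta_{t+k}\le\mu_t\cdots\mu_{t+k-1}\Delta_t+k\beta_+\xi R\le\max\{\Delta_t/2,\,8\xi R\}+k\beta_+\xi R.$$

Hence $\Delta_t\le(2k\beta_++16)\xi R$ for all $t\le T$. Summing gives $s_T\le R/16$, which completes the induction. ∎

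### 5.2. Proof of Theorem 1

We realize (8) by soft thresholding on the ball $\|\mathbf w\|\le\varrho$.

**Equal caps.** Let $\lambda=\xi\sqrt\eta/4$. Every finite $\bar\ell_j$ is an integer multiple of $2\lambda$. Replace each infinite one by a multiple of $2\lambda$ larger than $\varrho$. This does not change (8) on the ball.

If $\bar\ell_j=2\lambda n_j$, replace the term $(\mathbf a_j,\bar g_j,\bar\ell_j)$ by $n_j^2$ copies of $(\mathbf a_j/n_j,\bar g_j/n_j,2\lambda)$. This changes neither (8) nor (9). So we may assume that $\bar\ell_j=2\lambda$ for all $j$.

**The operator and the data.** Let

$$\mathbf S=\Big[\tfrac12\Big(\mathbf I-\mathbf H-\sum_j\mathbf a_j\mathbf a_j^T\Big)\Big]^{1/2},$$

which is invertible by (9). Form $\mathbf B$ by stacking the rows $-\mathbf a_j^T$, then $\mathbf S$, then $-\mathbf S$. Then $\mathbf B^T\mathbf B=\mathbf I-\mathbf H$. Define

$$\mathbf K=(\mathbf I-\mathbf B\mathbf B^T)^{1/2}.$$

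On the range of $\mathbf B$, the matrix $\mathbf K^T\mathbf K$ has the eigenvalues of $\mathbf H$. On the orthogonal complement, it is the identity.

Let $\bar{\mathbf w}=(\mathbf I-\mathbf H)^{-1}\mathbf w_0$, and set

$$\hat{\mathbf x}=(\bar{\mathbf g},\ M\mathbf 1+\mathbf d,\ M\mathbf 1-\mathbf d).$$

Choose $\mathbf d$ so that $\mathbf B^T\hat{\mathbf x}=-\bar{\mathbf w}$, and then $M$ so that all entries of the last two blocks exceed $\varrho$. Define $\mathbf y$ by $\mathbf K^T(\mathbf y-\mathbf K\hat{\mathbf x})=\lambda\mathbf 1$. Since $\hat{\mathbf x}$ has positive entries, it minimizes (1).

**The iteration.** Put $\mathbf w=\mathbf B^T(\mathbf x-\hat{\mathbf x})$. Then $\Gamma_\lambda(\mathbf x)=\Psi_\lambda(\lambda\mathbf 1+\hat{\mathbf x}+\mathbf B\mathbf w)$. The scalar identity

$$\Psi_\lambda(\lambda+u)=u+\min\{(-u)^+,2\lambda\}$$

gives, for $\|\mathbf w\|\le\varrho$,

$$\mathbf B^T(\Gamma_\lambda(\mathbf x)-\hat{\mathbf x})=\mathbf w-\nabla F(\mathbf w).\tag{19}$$

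The vector $\bar{\mathbf w}$ has $q>0$, $s<0$ and all other entries zero, so $\langle\mathbf a_j,\bar{\mathbf w}\rangle\le0$ for every $j$. It follows that

$$\mathbf x_0=\Gamma_\lambda(\mathbf 0)=\hat{\mathbf x}+\mathbf B\bar{\mathbf w}\ge\mathbf 0,\qquad\mathbf B^T(\mathbf x_0-\hat{\mathbf x})=\mathbf w_0.$$

By (10) and (19), the vectors $\mathbf B^T(\mathbf x_t-\hat{\mathbf x})$ follow (5) throughout the range (4).

**The inequalities.** Since $\|\mathbf B\|\le1$, Theorem 2 gives $\|\mathbf x-\hat{\mathbf x}\|\ge1/2$ for every convex combination $\mathbf x$ of these iterates. Also

$$\|\mathbf x_0-\hat{\mathbf x}\|^2=\langle\bar{\mathbf w},\mathbf w_0\rangle\le(1-3\xi)^{-1}.$$

This proves (i). Since $\mathbf x_0\ge\mathbf 0$ and $\mathbf x_0-\hat{\mathbf x}$ lies in the range of $\mathbf B$,

$$f(\mathbf x_0)-f(\hat{\mathbf x})=\tfrac12\|\mathbf K(\mathbf x_0-\hat{\mathbf x})\|^2\le\tfrac32\xi\|\mathbf x_0-\hat{\mathbf x}\|^2.$$

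Strong convexity gives $f(\mathbf x)-f(\hat{\mathbf x})\ge\frac\xi2\|\mathbf x-\hat{\mathbf x}\|^2$, and (ii) follows from (i).

Finally, the horizon is finite, and the parameters and the weights of the convex combination range over a compact set. The iterates and the minimizer depend continuously on the data. So the strict inequalities (i) and (ii) survive all sufficiently small perturbations of $\mathbf K$ and $\mathbf y$. Lowering the eigenvalue 1 of $\mathbf K$ slightly puts the spectrum of $\mathbf K^T\mathbf K$ in $[\xi,1[$. ∎

## 6. CONCLUDING REMARKS

With $\alpha_t\in[1,2]$ and $\beta_t$ between fixed positive constants, the worst-case iteration count of (2) improves on that of IST by at most a logarithmic factor, however the parameters are selected. In this range, no safeguard can turn the spectral radius $\hat\rho$ of [2] into an accelerated complexity bound. For each small $\xi$, the lower bound holds on an open set of data.

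The constants have not been optimized, and the hard problem is large. Its dimension is polynomial in $1/\xi$ if a weighted $\ell^1$ norm is allowed. The copying in Section 5.2 makes it exponential for the unweighted norm. The operator is not constructed as a convolution, so the result does not conflict with the deblurring experiments of [2].

It remains open whether the logarithm can be removed and whether the bound holds for convolution operators. Our argument also leaves out sequences with $\alpha_t\notin[1,2]$ or with $\beta_t$ arbitrarily small.
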